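# Split Null Point Problems and Fixed Point Problems for Multivalued Mappings with Demicontractive Constant Beyond One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jailoka and Suantai proved that a Halpern-type algorithm converges strongly to a common solution of a split null point problem and a fixed point problem for a $k$-demicontractive multivalued mapping with $k<1$. Keeping their endpoint and demiclosedness assumptions, we obtain strong convergence in the range $(k-1)(\mu-1)<2$, where $\mu\ge1$ is a one-sided Lipschitz constant. Our first algorithm applies to relaxed one-sided Lipschitz mappings with convex values, a strong–weak closed graph and linear growth. Such mappings need not have a continuous selection. Our second algorithm allows nonconvex values under a Lipschitz-type condition, evaluates the mapping once per iteration, and contains the earlier algorithm. The range is sharp: when $(k-1)(\mu-1)=2$, no deterministic method based on evaluations of the mapping solves all such problems in $\ell^2$, even in the sense of weak convergence. The same is true for $k=0$ if the endpoint condition is omitted.

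**Mathematics Subject Classification.** 47H04, 47H10, 47J25.

**Keywords.** Split null point problems, demicontractive multivalued mappings, relaxed one-sided Lipschitz mappings, Halpern iteration, strong convergence.

## 1. Introduction

In what follows, $\mathcal H,\mathcal H_1,\mathcal H_2$ are real Hilbert spaces, $I$ is the identity, and $A:\mathcal H_1\to\mathcal H_2$ is a bounded linear operator with adjoint $A^*$.

A split problem asks for a solution of one problem whose image under $A$ solves a second problem. For maximal monotone operators $B_i$ on $\mathcal H_i$, the *split null point problem* of Byrne et al. [7] is to find a point of
$$\Omega:=\{x\in B_1^{-1}0: Ax\in B_2^{-1}0\}.$$

Jailoka and Suantai [13] required in addition that the point lie in the fixed point set $F(T)$ of a multivalued mapping $T$ on a closed convex set $C$. They assumed that
$$H(Tx,Tp)^2\le\|x-p\|^2+k\,d(x,Tx)^2\qquad(x\in C,\ p\in F(T))\tag{1.1}$$
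with $k<1$, and studied the following version of Halpern's method [11]:
$$\begin{cases}y_n=J^{B_1}_{\lambda_n}\big(x_n+\gamma A^*(J^{B_2}_{\lambda_n}-I)Ax_n\big),\\ u_n=(1-\delta)y_n+\delta z_n,\quad z_n\in Ty_n,\\ x_{n+1}=\alpha_nu+(1-\alpha_n)u_n.\end{cases}\tag{1.2}$$
Under the endpoint condition and demiclosedness of $I-T$, they proved strong convergence to the solution nearest to $u$. Later papers added inertial terms, adaptive step sizes, finite families and Banach spaces, still with a constant below one [1,3]. Fixed point iterations for the borderline case $k=1$ were studied by Isiogugu and Osilike [12].

For single-valued $T$ and $k>1$, (1.1) is the *weak Minty condition* [8] for $I-T$ with parameter $\rho=(k-1)/2$. For $L$-Lipschitz operators on Euclidean spaces, Böhm [6] obtained residual bounds when $\rho<1/(2L)$. Alacaoglu, Kim and Wright [2] reached $\rho<1/L$ by iterating an inexact resolvent, and they also allow a maximal monotone term with a known resolvent. The range $\rho<1/L$ was recently obtained for the optimistic gradient method as well [10]. These results concern Lipschitz operators, or Lipschitz perturbations of monotone ones. A demicontractive multivalued mapping need have neither form.

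In this paper, we extend the theorem of [13] to the range
$$(k-1)(\mu-1)<2.\tag{1.3}$$
Here $\mu$ is a *relaxed* one-sided Lipschitz constant [9]: the one-sided inequality is required only for some choice of values. If $I-T$ is single-valued and $L$-Lipschitz, then $\mu=1+L$ is admissible and (1.3) reads $\rho<1/L$.

The use of an inexact resolvent with parameter larger than $\rho$ is taken from [2]. The difficulty is that, in our setting, the resolvent is multivalued, and neither a contraction argument nor compactness is available to show that it exists. We construct it by an Euler scheme that tracks its own past, together with a refinement argument in a product space. To our knowledge, this construction is new. Steering one Euler trajectory towards another is a standard device for one-sided Lipschitz inclusions [9]. Earlier work on the corresponding algebraic inclusions includes an iterative method in the Lipschitz case [5] and solvability theorems in Hilbert spaces [18].

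Section 2 develops these tools. In Sect. 3, we prove one convergence theorem for discontinuous convex-valued mappings and one for Lipschitz-type mappings, and we show that (1.3) is sharp for deterministic methods. Section 4 treats other split problems, and Sect. 5 gives an example.

## 2. Preliminaries

Let $C\subset\mathcal H$ be nonempty, closed and convex. We write $P_C$ for the metric projection, $CB(C)$ for the family of nonempty closed bounded subsets of $C$, $H$ for the Pompeiu–Hausdorff metric, and $\rightharpoonup$ for weak convergence.

We use the following standard results.

- If $B$ is maximal monotone and $\lambda>0$, then $J_\lambda^B=(I+\lambda B)^{-1}$ and $I-J^B_\lambda$ are firmly nonexpansive, and $F(J_\lambda^B)=B^{-1}0$ is closed and convex. The graph of $B$ is sequentially weak–strong closed [4].
- A mapping $C\to CB(C)$ that is a strict contraction with respect to $H$ has a fixed point [15].
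- If $0\le V_{n+1}\le(1-\alpha_n)V_n+\alpha_nb_n$, where $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $\limsup b_n\le0$, then $V_n\to0$ [20].

### 2.1. Definitions and Basic Lemmas

**Definition 2.1.** Let $k\ge0$. A mapping $T:C\to CB(C)$ is *$k$-demicontractive* if $F(T)\ne\emptyset$ and (1.1) holds. It satisfies the *endpoint condition* if $Tp=\{p\}$ for all $p\in F(T)$. We call $I-T$ *demiclosed at zero* if $x_n\rightharpoonup x$, $z_n\in Tx_n$ and $x_n-z_n\to0$ imply $x\in F(T)$.

Under the endpoint condition, (1.1) gives $\|z-p\|^2\le\|x-p\|^2+k\|x-z\|^2$ for all $z\in Tx$ and $p\in F(T)$. Equivalently,
$$2\langle x-z,x-p\rangle\ge(1-k)\|x-z\|^2.\tag{2.1}$$

**Definition 2.2.** A multivalued mapping $T$ on $C$ is *relaxed one-sided Lipschitz with constant $\mu$* ($\mu$-ROSL) if, for all $x,x'\in C$ and $z\in Tx$, there is $z'\in Tx'$ with
$$\langle z'-z,x'-x\rangle\le\mu\|x'-x\|^2.$$
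For $T:C\to CB(C)$ and $\mu\ge1$, we consider two conditions.

**(D$_\mu$)** $T$ is $\mu$-ROSL and has convex values. There is $L\ge1$ such that $\|z\|\le L(1+\|x\|)$ whenever $z\in Tx$. The graph of $T$ is strong–weak closed, that is, $x_n\to x$, $z_n\in Tx_n$ and $z_n\rightharpoonup z$ imply $z\in Tx$.

**(L$_\mu$)** There is $s\ge0$ such that, for all $x,x'\in C$ and $z\in Tx$, some $z'\in Tx'$ satisfies
$$\|z'-z+s(x'-x)\|\le(\mu+s)\|x'-x\|.$$

Condition (L$_\mu$) implies that $T$ is $\mu$-ROSL. It holds with $s=0$ if $T$ is $\mu_0$-Lipschitz with respect to $H$ for some $\mu_0<\mu$. It also holds if $T$ is single-valued, $L$-Lipschitz and $\mu_0$-ROSL with $\mu_0<\mu$. To see this, expand the square and take $2s(\mu-\mu_0)\ge L^2$.

**Lemma 2.3.** *Let $T$ be $k$-demicontractive and satisfy the endpoint condition. Let $\eta\ge0$ and $2\eta>k-1$. If every $y\in C$ can be written as $y=w+\eta(w-z)$ with $w\in C$ and $z\in Tw$, then $F(T)$ is closed and convex.*

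*Proof.* The set of $p\in C$ satisfying (2.1) for all $x\in C$ and $z\in Tx$ is closed and convex, and it contains $F(T)$. Let $p$ belong to this set and write $p=w+\eta(w-z)$. Then (2.1) with $x=w$ gives $(2\eta+1-k)\|w-z\|^2\le0$. Hence $p=w=z\in F(T)$. $\square$

Both algorithms below contain the step
$$r_n=(I-J^{B_2}_{\lambda_n})Ax_n,\qquad y_n=J^{B_1}_{\lambda_n}(x_n-\gamma_nA^*r_n),\tag{2.2}$$
and use the following conditions:

- **(C1)** $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- **(C2)** $\inf\lambda_n>0$ and $\inf\gamma_n>0$;
- **(C3)** $\gamma_n\|A^*r_n\|^2\le2(1-\varepsilon)\|r_n\|^2$ for some fixed $\varepsilon\in(0,1)$.

Every constant $\gamma\in(0,2/\|A\|^2)$ is admissible. So is the adaptive choice in the style of [14], namely $\gamma_n=\|r_n\|^2/\|A^*r_n\|^2$, with $\gamma_n=1$ if $A^*r_n=0$. For this choice one can take $\varepsilon=1/2$.

**Lemma 2.4.** *Assume (2.2), (C2) and (C3). Put $\hat x_n=x_n-\gamma_nA^*r_n$ and $\Delta_n=2\varepsilon\gamma_n\|r_n\|^2+\|y_n-\hat x_n\|^2$. Then, for $p\in\Omega$,*
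$$\|y_n-p\|^2\le\|x_n-p\|^2-\Delta_n,\qquad\|y_n-x_n\|^2\le\Delta_n/\varepsilon.$$
*If $x_{n_j}\rightharpoonup x$ and $\Delta_{n_j}\to0$, then $x\in\Omega$.*

*Proof.* Firm nonexpansiveness gives $\langle r_n,Ax_n-Ap\rangle\ge\|r_n\|^2$. By (C3),
$$\|\hat x_n-p\|^2\le\|x_n-p\|^2-2\varepsilon\gamma_n\|r_n\|^2.$$
Also $\|y_n-p\|^2\le\|\hat x_n-p\|^2-\|y_n-\hat x_n\|^2$, which proves the first inequality. The second follows from (C3) and
$$\|y_n-x_n\|^2\le\varepsilon^{-1}\|y_n-\hat x_n\|^2+(1-\varepsilon)^{-1}\|\hat x_n-x_n\|^2.$$
For the last assertion, pass to the limit along the subsequence in $(\hat x_n-y_n)/\lambda_n\in B_1y_n$ and $r_n/\lambda_n\in B_2(Ax_n-r_n)$. $\square$

**Lemma 2.5.** *Let $\emptyset\ne\Theta\subset\mathcal H$, $u,u_n\in\mathcal H$ and $D=d(u,\Theta)$, and assume (C1). Suppose that $V_n,R_n\ge0$, $0\le\varepsilon_n\to0$, and*
$$V_{n+1}\le(1-\alpha_n)V_n-R_n+\alpha_n\big(D^2-\|u-u_n\|^2\big)+\alpha_n\varepsilon_n(1+V_n)\tag{2.3}$$
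*for all large $n$. Then $\{V_n\}$ is bounded. If, moreover, $u_{n_j}\rightharpoonup p$ and $R_{n_j}\to0$ always imply $p\in\Theta$, then $V_n\to0$.*

*Proof.* Eventually $V_{n+1}\le(1-\alpha_n/2)V_n+\alpha_n(D^2+1)$, so $\{V_n\}$ is bounded. Put
$$b_n=D^2-\|u-u_n\|^2-R_n/\alpha_n+\varepsilon_n(1+V_n).$$
Suppose that $b_n\ge b>0$ along a subsequence. Along it, $R_n\to0$ and $\limsup\|u-u_n\|^2\le D^2-b$. A weak cluster point $p$ of this subsequence of $\{u_n\}$ then satisfies $p\in\Theta$ and $\|u-p\|<D$, which is impossible. Thus $\limsup b_n\le0$, and so $V_n\to0$. $\square$

### 2.2. Fixed Points of Relaxed One-Sided Lipschitz Mappings

Let $0<m\le1\le L$. A mapping $S$ from $C$ to the nonempty subsets of $C$ is said to be *of class $(m,L)$* if it is $(1-m)$-ROSL and $\|z\|\le L(1+\|x\|)$ whenever $z\in Sx$.

**Definition 2.6.** Let $S$ be of class $(m,L)$.

(i) A point $a\in C$ is a *$\theta$-approximate fixed point* of $S$ if there are finitely many $x_i\in C$, $z_i\in Sx_i$ and weights $\omega_i>0$ with $\sum\omega_i=1$ such that
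$$\|x_i-a\|\le\theta^2\ \text{ for all } i,\qquad\Big\|\sum\omega_i(x_i-z_i)\Big\|\le\theta.$$

(ii) For an integer $N\ge2$, put
$$\tau=N^{-6},\qquad\ell=N^4,\qquad\nu=1+\lceil m^{-1}N^2\log N\rceil.$$
An *$N$-orbit* of $S$ is a sequence $\xi_0,\dots,\xi_{\nu\ell}$ in $C$ such that
$$\xi_{j+1}=(1-\tau)\xi_j+\tau\zeta_j,\qquad\zeta_j\in S\xi_j,$$
and, for $j\ge\ell$,
$$\langle\zeta_j-\zeta_{j-\ell},\xi_j-\xi_{j-\ell}\rangle\le(1-m)\|\xi_j-\xi_{j-\ell}\|^2.\tag{2.4}$$

By the ROSL property, any choice of the first $\ell$ steps extends to an $N$-orbit. If the values of $S$ are closed and convex, (2.4) is achieved by minimizing the linear function $\langle\cdot,\xi_j-\xi_{j-\ell}\rangle$ over $S\xi_j$.

**Lemma 2.7.** *Let $S$ be of class $(m,L)$.*

(i) *For each $b>0$ there are $K$ and $N_0$, depending only on $m,L,b$, with the following property. If $N\ge N_0$, the last term of every $N$-orbit with $\|\xi_0\|\le b$ is a $(K/N)$-approximate fixed point of norm at most $K$.*

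(ii) *If $x\in C$, $z\in Sx$ and $\epsilon>0$, then there is an $\epsilon$-approximate fixed point $a$ with $\|a-x\|\le\|x-z\|/m+\epsilon$.*

*Proof.* (i) Put $g_j=\xi_j-\zeta_j$ and $D_j=\|\xi_{j+\ell}-\xi_j\|$, so that $\xi_{j+1}=\xi_j-\tau g_j$. We have $1+\|\xi_{j+1}\|\le(1+L\tau)(1+\|\xi_j\|)$ and $\tau\ell=N^{-2}$. Hence
$$\|g_j\|\le M_0:=2L(1+b)e^L\quad(j<\ell),\qquad D_0\le M_0N^{-2}.$$
Set $b'=b+M_0/m+1$, $M=2L(1+b')$ and $M_1=M\sqrt{2/m}$. We show by induction that, for large $N$, the orbit stays in the ball of radius $b'$ about the origin.

Suppose that $\|\xi_j\|\le b'$, and hence $\|g_j\|\le M$, for all $j<n$. By (2.4),
$$D_{j+1}^2\le(1-2m\tau)D_j^2+4\tau^2M^2\qquad(j+\ell<n).$$
It follows that
$$D_j\le e^{-m\tau j}D_0+M_1N^{-3}\qquad(j+\ell\le n).\tag{2.5}$$
Write $n=j_0+i\ell$ with $0\le j_0<\ell$, and sum (2.5) over $j=j_0,j_0+\ell,\dots,j_0+(i-1)\ell$. Since $\|\xi_{j_0}-\xi_0\|\le M_0N^{-2}$ and $(1-e^{-m/N^2})^{-1}\le1+N^2/m$, we obtain
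$$\|\xi_n-\xi_0\|\le\frac{N^2D_0}{m}+\epsilon_N,\qquad\epsilon_N:=2M_0N^{-2}+\nu M_1N^{-3}\to0.\tag{2.6}$$
Once $\epsilon_N\le1$, this gives $\|\xi_n\|\le b'$ and completes the induction.

The points $\xi_j$ with $(\nu-1)\ell\le j<\nu\ell$ lie within $MN^{-2}$ of $\xi_{\nu\ell}$. By (2.5) and the choice of $\nu$, the mean of the corresponding $g_j$ has norm
$$N^2D_{(\nu-1)\ell}\le(M_0+M_1)/N.$$
Thus (i) holds with $K=\max\{b',\sqrt M,M_0+M_1\}$.

(ii) Let $\xi_0=x$ and $g=x-z$. For $j<\ell$, use the ROSL property to choose $\zeta_j$ with $\langle g_j-g,\xi_j-x\rangle\ge0$. Then $e_j=\|\xi_j-x\|$ satisfies
$$e_{j+1}^2\le(e_j+\tau\|g\|)^2+\tau^2M_0^2.$$
By induction, $e_j\le j\tau\|g\|+\tau M_0\sqrt j$. Hence $N^2D_0\le\|g\|+M_0N^{-2}$. Extend these steps to an $N$-orbit. For large $N$, its last term has the required properties by (i) and (2.6). $\square$

The individual residuals $x_i-z_i$ of an approximate fixed point may all be large. The next lemma shows that an exact fixed point nevertheless lies nearby.

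**Lemma 2.8.** *Let $S$ be of class $(m,L)$, with closed convex values and a strong–weak closed graph. For each $b>0$ there are $K,\theta_0>0$, depending only on $m,L,b$, with the following property. Every $\theta$-approximate fixed point $a$ with $\|a\|\le b$ and $0<\theta\le\theta_0$ lies within $K\theta$ of a fixed point of $S$.*

*Proof.* **Step 1.** Put $M=L(b+2)$ and $K_1=2+6\sqrt M/m$, and suppose that $K_1\theta\le1$. We construct a $(\theta/2)$-approximate fixed point $a'$ with $\|a'-a\|\le K_1\theta$.

Let $(x_i,z_i,\omega_i)_{i=1}^n$ be the data for $a$, so that $\|z_i\|\le M$. Put $\kappa=\theta^2/(32M)$. For $\mathbf v\in\mathcal H^n$, write $\bar v=\sum\omega_iv_i$ and define
$$\langle\mathbf v,\mathbf w\rangle_\kappa=\langle\bar v,\bar w\rangle+\frac1\kappa\sum\omega_i\langle v_i-\bar v,w_i-\bar w\rangle,\qquad(\Pi\mathbf v)_i=(1-\kappa)\bar v+\kappa v_i.$$
This is an equivalent inner product on $\mathcal H^n$. The linear operator $\Pi$ maps $C^n$ into itself, and
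$$\langle\Pi\mathbf v,\mathbf w\rangle_\kappa=\sum\omega_i\langle v_i,w_i\rangle,\qquad\sum\omega_i\|v_i\|^2\le\|\mathbf v\|_\kappa^2.\tag{2.7}$$

Define $\mathbf S\mathbf v=\Pi(Sv_1\times\dots\times Sv_n)$ on $C^n$. Apply the ROSL property of $S$ in each coordinate. By (2.7), $\mathbf S$ is $(1-m)$-ROSL for $\langle\cdot,\cdot\rangle_\kappa$. Hence it is of class $(m,L')$ for some $L'$. Furthermore,
$$\begin{aligned}\|\mathbf x-\Pi\mathbf z\|_\kappa^2&=\|\bar x-\bar z\|^2+\frac1\kappa\sum\omega_i\|(x_i-\bar x)-\kappa(z_i-\bar z)\|^2\\&\le\theta^2+\frac{(\theta^2+\kappa M)^2}{\kappa}\le36M\theta^2.\end{aligned}$$
Here we used $\sum\omega_i\|x_i-\bar x\|^2\le\theta^4$ and $\sum\omega_i\|z_i-\bar z\|^2\le M^2$.

Let $0<\epsilon\le\theta$. By Lemma 2.7(ii), whose bound does not involve $L'$, there is an $\epsilon$-approximate fixed point $\mathbf y$ of $\mathbf S$ with
$$\|\mathbf y-\mathbf x\|_\kappa\le6\sqrt M\theta/m+\epsilon.$$
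Put $a'=\bar y\in C$. Then $\|a'-a\|\le\|\bar y-\bar x\|+\theta^2\le K_1\theta$. In particular, $\|a'\|\le b+1$.

Write the data for $\mathbf y$ as $(\mathbf y^l,\Pi\mathbf z^l,\beta_l)$, where $z_i^l\in Sy_i^l$, and put $\mathbf w=\sum\beta_l\mathbf z^l$. Then $\|\mathbf y^l-\mathbf y\|_\kappa\le\epsilon^2$ and $\|\mathbf y-\Pi\mathbf w\|_\kappa\le\epsilon+\epsilon^2$. By (2.7), we may take $\epsilon$ so small that
$$\|y_i^l-y_i\|\le\epsilon',\qquad\|y_i-(\Pi\mathbf w)_i\|\le\epsilon'\qquad\text{for all }i,l,$$
where $\epsilon'=\theta^2/48$. Averaging the second inequality gives $\|a'-\bar w\|\le\epsilon'$. Therefore
$$\Big\|\sum_{i,l}\omega_i\beta_l(y_i^l-z_i^l)\Big\|\le2\epsilon'\le\theta/2.$$

Let $R=\max_{i,l}\|y_i^l-a'\|$. The growth bound gives $\|w_i-a'\|\le2M+LR$. Since
$$(\Pi\mathbf w)_i-a'=(1-\kappa)(\bar w-a')+\kappa(w_i-a'),$$
we obtain $R\le3\epsilon'+\kappa(2M+LR)$. As $\kappa L\le1/2$, this yields $R\le6\epsilon'+4\kappa M=\theta^2/4$. The data $(y_i^l,z_i^l,\omega_i\beta_l)$ thus show that $a'$ is a $(\theta/2)$-approximate fixed point of $S$.

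**Step 2.** Compute $K_1$ with $b+1$ in place of $b$, and put $K=2K_1$ and $\theta_0=1/K$. Starting from $a_0=a$, Step 1 gives $(2^{-j}\theta)$-approximate fixed points $a_j$ with
$$\|a_{j+1}-a_j\|\le K_12^{-j}\theta,\qquad\|a_j\|\le b+1.$$
They converge to a point $w\in C$ with $\|w-a\|\le K\theta$.

Let $v=w-P_{Sw}w$. Among the data for $a_j$ there is a pair $(x_j',z_j')$ with $\langle x_j'-z_j',v\rangle\le2^{-j}\theta\|v\|$. We have $x_j'\to w$, and $\{z_j'\}$ is bounded. A weak cluster point $z$ of $\{z_j'\}$ belongs to $Sw$ and satisfies $\langle w-z,v\rangle\le0$. The projection inequality gives $\langle w-z,v\rangle\ge\|v\|^2$. Hence $v=0$, that is, $w\in Sw$. $\square$

Now let $T$ satisfy (D$_\mu$), and let $\eta>0$ with $\eta(\mu-1)<1$. For $y\in C$, define
$$S_yx=\frac{y+\eta Tx}{1+\eta},\qquad m=\frac{1-\eta(\mu-1)}{1+\eta}.\tag{2.8}$$
Then $S_y$ is $(1-m)$-ROSL. Moreover, $w\in S_yw$ if and only if $y=w+\eta(w-z)$ for some $z\in Tw$.

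**Lemma 2.9.** *There are $K$ and $N_0$, independent of $y\in C$, with the following property. If $N\ge N_0$, the last term of every $N$-orbit of $S_y$ starting at $y$ lies within $K(1+\|y\|)/N$ of a fixed point of $S_y$. In particular, $F(S_y)\neq\emptyset$.*

*Proof.* Put $\Lambda=1+\|y\|$. The mapping $x\mapsto\Lambda^{-1}S_y(\Lambda x)$ on $\Lambda^{-1}C$ is of class $(m,L+1)$. The rescaled orbit is an $N$-orbit of this mapping and starts in the unit ball. Apply Lemma 2.7(i) and then Lemma 2.8. $\square$

## 3. Main Results

The following assumptions are those of [13, Theorem 3.1], except that $k$ need not be less than one.

**(H)** The set $C\subset\mathcal H_1$ is nonempty, closed and convex. The operators $B_1,B_2$ are maximal monotone, and $\operatorname{dom}B_1\subset C$. The mapping $T:C\to CB(C)$ is $k$-demicontractive for some $k\ge0$ and satisfies the endpoint condition. Finally, $I-T$ is demiclosed at zero and $\Theta:=F(T)\cap\Omega\ne\emptyset$.

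For $\mu\ge1$, condition (1.3) holds exactly when there is $\eta>0$ with
$$2\eta>k-1,\qquad\eta(\mu-1)<1.\tag{3.1}$$

### 3.1. Strong Convergence

**Theorem 3.1.** *Assume (H), (D$_\mu$) and $(k-1)(\mu-1)<2$. Choose $\eta>0$ satisfying (3.1), and let $u,x_1\in\mathcal H_1$. Generate*
$$\begin{cases}y_n=J^{B_1}_{\lambda_n}\big(x_n+\gamma_nA^*(J^{B_2}_{\lambda_n}-I)Ax_n\big),\\u_n=(1-\delta)y_n+\delta w_n,\\x_{n+1}=\alpha_nu+(1-\alpha_n)u_n,\end{cases}\tag{3.2}$$
*where $w_n$ is the last term of an $N_n$-orbit, starting at $y_n$, of the mapping $S_{y_n}$ in (2.8). Suppose that (C1)–(C3) hold and that*
$$0<\delta<2-\frac{k-1}{\eta},\qquad\alpha_nN_n\to\infty.$$
*Then $\Theta$ is closed and convex, and $\{x_n\}$ converges strongly to $P_\Theta u$.*

*Proof.* By Lemmas 2.9 and 2.3, $F(T)$ is closed and convex, and hence so is $\Theta$. Put $x^*=P_\Theta u$, $D=\|u-x^*\|$ and $V_n=\|y_n-x^*\|^2$. Expanding $\|x_{n+1}-x^*\|^2$ and using Lemma 2.4, we get
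$$\|y_{n+1}-x^*\|^2\le(1-\alpha_n)\|u_n-x^*\|^2+\alpha_nD^2-\alpha_n(1-\alpha_n)\|u-u_n\|^2-\Delta_{n+1}.\tag{3.3}$$

For large $n$, Lemma 2.9 provides $\tilde w_n\in C$ and $\tilde z_n\in T\tilde w_n$ such that
$$y_n-\tilde w_n=\eta(\tilde w_n-\tilde z_n),\qquad\|w_n-\tilde w_n\|\le\frac{K(1+\|y_n\|)}{N_n}\le o(\alpha_n)\big(1+\sqrt{V_n}\big).\tag{3.4}$$
By (2.1),
$$\begin{aligned}2\langle y_n-\tilde w_n,y_n-x^*\rangle&=2\|y_n-\tilde w_n\|^2+2\eta\langle\tilde w_n-\tilde z_n,\tilde w_n-x^*\rangle\\&\ge\Big(2-\frac{k-1}{\eta}\Big)\|y_n-\tilde w_n\|^2.\end{aligned}$$
Thus, with $c=\delta\big(2-(k-1)/\eta-\delta\big)>0$,
$$\|(1-\delta)y_n+\delta\tilde w_n-x^*\|^2\le V_n-c\|y_n-\tilde w_n\|^2.$$
Together with (3.4), this gives
$$\|u_n-x^*\|^2\le V_n-c\|y_n-\tilde w_n\|^2+o(\alpha_n)(1+V_n).\tag{3.5}$$
In particular, $\alpha_n^2\|u-u_n\|^2\le o(\alpha_n)(1+V_n)$. Substituting (3.5) into (3.3), we obtain (2.3) for large $n$, with
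$$R_n=\Delta_{n+1}+\tfrac c2\|y_n-\tilde w_n\|^2.$$
By Lemma 2.5, $\{V_n\}$ is bounded. Hence $w_n-\tilde w_n\to0$ by (3.4).

Suppose that $u_n\rightharpoonup p$ and $R_n\to0$ along a subsequence. Along it, $y_n-\tilde w_n\to0$ and $u_n-y_n=\delta(w_n-y_n)\to0$. Therefore $\tilde w_n\rightharpoonup p$ and $\tilde w_n-\tilde z_n\to0$, and demiclosedness gives $p\in F(T)$. Also $x_{n+1}\rightharpoonup p$ and $\Delta_{n+1}\to0$, so $p\in\Omega$ by Lemma 2.4.

Lemma 2.5 now gives $V_n\to0$. By (3.5), $u_n\to x^*$, and hence $x_n\to x^*$. $\square$

Under (L$_\mu$), neither convex values nor an inner iteration is needed. We reuse the previous value of $T$, as in Popov's method [17] and its weak Minty versions [6,10], and choose the next value in the manner of Nadler [15].

**Theorem 3.2.** *Assume (H) and one of the following:*

(a) *$k<1$ and $\eta=s=0$;*

(b) *$T$ satisfies (L$_\mu$) with parameter $s$, $(k-1)(\mu-1)<2$, and $\eta>0$ satisfies (3.1).*

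*Let $u,x_1\in\mathcal H_1$, $w_0\in C$ and $z_0\in Tw_0$. Generate*
$$\begin{cases}y_n=J^{B_1}_{\lambda_n}\big(x_n+\gamma_nA^*(J^{B_2}_{\lambda_n}-I)Ax_n\big),\\w_n=\dfrac{y_n+\eta(z_{n-1}+sw_{n-1})}{1+\eta+\eta s},\\u_n=y_n+\delta(z_n-w_n),\quad z_n\in Tw_n,\\x_{n+1}=\alpha_nu+(1-\alpha_n)u_n.\end{cases}\tag{3.6}$$
*In case (a), choose $z_n$ arbitrarily and put $Q=0$. In case (b), choose $z_n$ so that*
$$\|z_n-z_{n-1}+s(w_n-w_{n-1})\|\le(\mu+s)\|w_n-w_{n-1}\|,\tag{3.7}$$
*and put $Q=\eta(\mu+s)/(1-\eta(\mu-1))$. Suppose that (C1)–(C3) hold and that*
$$0<\delta<1-k+2\eta,\qquad Q^2\sigma\Big(\sigma+\frac1\varepsilon\Big)<1,\quad\text{where }\sigma=\frac{2\delta}{1-k+2\eta-\delta}.\tag{3.8}$$
*Then $\Theta$ is closed and convex, and $\{x_n\}$ converges strongly to $P_\Theta u$.*

Condition (3.8) holds for all sufficiently small $\delta>0$.

*Proof.* Each $w_n$ is a convex combination of points of $C$, so (3.6) is well defined. Put $q=Q/(1+Q)$.

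In case (b), $q=\eta(\mu+s)/(1+\eta+\eta s)<1$. For $y\in C$, the mapping
$$w\mapsto\frac{y+\eta(Tw+sw)}{1+\eta+\eta s}$$
is a $q$-contraction from $C$ to $CB(C)$. A fixed point of it satisfies $y=w+\eta(w-z)$ for some $z\in Tw$. In case (a), this representation holds with $w=y$. By Lemma 2.3, $\Theta$ is closed and convex. Put $x^*=P_\Theta u$ and $D=\|u-x^*\|$.

Let $f_n=w_n-z_n$ and $d_n=y_n-w_n-\eta f_n$. The definition of $w_n$ gives
$$d_n=\eta\big(z_n-z_{n-1}+s(w_n-w_{n-1})\big),\qquad(1+\eta+\eta s)(w_{n+1}-w_n)=y_{n+1}-y_n+d_n.$$
Hence $\|d_{n+1}\|\le q\|d_n\|+(1-q)Q\|y_{n+1}-y_n\|$. This follows from (3.7) in case (b), while $d_n=0$ in case (a). By convexity,
$$\|d_{n+1}\|^2\le q\|d_n\|^2+(1-q)Q^2\|y_{n+1}-y_n\|^2.\tag{3.9}$$

Since $y_n-x^*=(w_n-x^*)+\eta f_n+d_n$ and $u_n=y_n-\delta f_n$, inequality (2.1) yields
$$\begin{aligned}\|u_n-x^*\|^2&\le\|y_n-x^*\|^2-\delta(1-k+2\eta-\delta)\|f_n\|^2+2\delta\|f_n\|\|d_n\|\\&\le\|y_n-x^*\|^2-\sigma^{-1}\|u_n-y_n\|^2+\sigma\|d_n\|^2.\end{aligned}\tag{3.10}$$

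Put $E_n=\Delta_{n+1}+\sigma^{-1}\|u_n-y_n\|^2$. Write
$$y_{n+1}-y_n=(y_{n+1}-x_{n+1})+(u_n-y_n)+\alpha_n(u-u_n).$$
Lemma 2.4 and the Cauchy–Schwarz inequality give
$$\|y_{n+1}-y_n\|\le\sqrt{(\sigma+1/\varepsilon)E_n}+\alpha_n\|u-u_n\|.$$

By (3.8), we can choose $\beta>1$ with $\chi:=\beta^2Q^2\sigma(\sigma+1/\varepsilon)<1$. Set $K=\beta\sigma/(1-q)$ and $M=\beta^2\sigma Q^2/(\beta-1)$. Using $(a+b)^2\le\beta a^2+\frac{\beta}{\beta-1}b^2$ in (3.9), we obtain
$$K\|d_{n+1}\|^2\le(K-\beta\sigma)\|d_n\|^2+\chi E_n+M\alpha_n^2\|u-u_n\|^2.\tag{3.11}$$

Let $V_n=\|y_n-x^*\|^2+K\|d_n\|^2$. Inequality (3.3) also holds for (3.6). Combining it with (3.10) and (3.11), we find
$$\begin{aligned}V_{n+1}\le{}&(1-\alpha_n)V_n-(1-\chi-\alpha_n)E_n-\big((\beta-1)\sigma-K\alpha_n\big)\|d_n\|^2\\&+\alpha_n\big(D^2-\|u-u_n\|^2\big)+(1+M)\alpha_n^2\|u-u_n\|^2.\end{aligned}$$
By (3.10), $\|u_n-x^*\|^2\le V_n$, so $\|u-u_n\|^2\le2D^2+2V_n$. Thus (2.3) holds for large $n$ with $R_n=c(E_n+\|d_n\|^2)$, for some $c>0$.

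Suppose that $u_n\rightharpoonup p$ and $R_n\to0$ along a subsequence. Along it, $f_n\to0$, $d_n\to0$ and $\Delta_{n+1}\to0$. Hence $w_n\rightharpoonup p$ and $x_{n+1}\rightharpoonup p$. Demiclosedness and Lemma 2.4 give $p\in\Theta$. By Lemma 2.5, $V_n\to0$. Therefore $u_n\to x^*$ and $x_n\to x^*$. $\square$

In case (a), we have $w_n=y_n$, and (3.8) reduces to $0<\delta<1-k$. We thus recover the theorem of Jailoka and Suantai with its full parameter range.

**Corollary 3.3** [13, Theorem 3.1]. *Assume (H) with $k<1$. Let (C1) hold, and let $\inf\lambda_n>0$, $\gamma\in(0,2/\|A\|^2)$ and $\delta\in(0,1-k)$. Then the sequence defined by (1.2) converges strongly to $P_\Theta u$.*

### 3.2. Sharpness

By a *deterministic method* we mean a rule that, in round $n$, chooses a point $q_n$, receives the whole value of an unknown mapping at $q_n$, and returns a point $x_n$. Its choices may depend in any way on the values received so far and on the constants of the problem class. Methods that make finitely many evaluations per iteration are included by repeating their last iterate.

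**Theorem 3.4.** *Let $C=\mathcal H_1=\mathcal H_2=\ell^2$, $A=I$ and $B_1=B_2=0$. For every deterministic method, each of the following classes contains a mapping $T$ for which the returned sequence does not converge weakly to a point of $\Theta$.*

(i) *For given $\mu>1$ and $k$ with $(k-1)(\mu-1)=2$: the single-valued $\mu$-Lipschitz mappings satisfying (H).*

(ii) *The nonexpansive mappings $T:C\to CB(C)$ satisfying (D$_1$), (L$_1$), and all of (H) with $k=0$ except the endpoint condition.*

The mappings in (i) satisfy both (D$_\mu$) and (L$_\mu$).

*Proof.* We use a resisting oracle in the sense of [16].

**Step 1.** Let $E=\ell^2$. Let $\mathcal F$ be the set of $3$-Lipschitz functions $f:E\to[0,1]$ with the following two properties:

- the zero set $Z$ consists of one or two points, each of norm at most $3$;
- $f(v_j)\to0$ implies $d(v_j,Z)\to0$.

We show that, for every deterministic method that evaluates $f$, there is $f\in\mathcal F$ for which the outputs $v_n\in E$ do not converge weakly to a point of $Z$.

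Fix a unit vector $e$. We maintain a $3$-Lipschitz function, a sign $\varsigma$, and two closed balls, one for each sign. On each ball the function is constant and equal to the radius. Initially the function is $1$, the sign is $+$, and the balls are $B(\pm2e,1)$.

In round $n$, answer the query $q_n$ with the current function. If the output satisfies $\varsigma\langle v_n,e\rangle>1/2$, reverse the sign. Now let $B(c,r)$ be the ball of the current sign. Choose a unit vector $e'$ orthogonal to $q_1-c,\dots,q_n-c$, and put $c'=c+re'/2$. Replace this ball by $B(c',r/4)$, and replace the function by its minimum with
$$v\mapsto\max\{r/4,\ 3\|v-c'\|-r/2\}.$$

The old function is $3$-Lipschitz and equals $r$ on $B(c',r/2)$. Hence it changes only in the interior of $B(c',r/2)$. This interior contains none of $q_1,\dots,q_n$ and does not meet the other ball. The stated properties and all previous answers are therefore preserved.

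The functions decrease to a $3$-Lipschitz limit $f$ that agrees with every answer. At least one of the two nested families of balls is infinite, and each infinite family shrinks to a zero of $f$. If $f(v)<4^{-j}$, then $v$ lies in one of the constructed balls of radius at most $4^{-j}$. For large $j$, such a ball belongs to an infinite family. Thus there are no other zeros, and $f\in\mathcal F$.

If the sign changes infinitely often, then $\langle v_n,e\rangle$ does not converge. Otherwise the sign is eventually a constant $\varsigma$, and $\varsigma\langle v_n,e\rangle\le1/2$ for large $n$. In that case the only zero $v^*$ satisfies $\varsigma\langle v^*,e\rangle\ge1$, so $v_n\not\rightharpoonup v^*$.

**Step 2.** For (i), identify $\ell^2$ with $E\times\ell^2$. Put $c_0=\sqrt{\mu^2-1}/3$. For $f\in\mathcal F$, define
$$T(v,y)=(v,y'),\qquad y'=\big(c_0f(v),\mu y_1,\mu y_2,\dots\big).$$
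Since $1+9c_0^2=\mu^2$, the mapping $T$ is $\mu$-Lipschitz. For $x=(v,y)$, we have $\|y'\|\ge\mu\|y\|$, and so
$$\|x-Tx\|\ge\|y'\|-\|y\|\ge(1-1/\mu)\|y'\|.$$
Thus $F(T)=Z\times\{0\}$, and $x_j-Tx_j\to0$ implies $d(x_j,F(T))\to0$. Since $F(T)$ is finite, $I-T$ is demiclosed at zero.

We have $k=(\mu+1)/(\mu-1)$. Hence $\|y'\|\ge\mu\|y\|$ is equivalent to $\|y'\|+\|y\|\le k(\|y'\|-\|y\|)$. For $p\in F(T)$, it follows that
$$\|Tx-p\|^2-\|x-p\|^2=\|y'\|^2-\|y\|^2\le k\|x-Tx\|^2.$$
So $T$ belongs to class (i).

**Step 3.** For (ii), identify $\ell^2$ with $E\times\mathbb R$ and define
$$T(v,r)=B(0,3)\times\Big\{\sqrt{r^2+f(v)^2/9}\Big\}.$$
The second component is a $1$-Lipschitz function of $(v,r)$. Hence $T$ is nonexpansive and satisfies (D$_1$) and (L$_1$). Also $F(T)=Z\times[0,\infty)$.

Suppose that $x_j=(v_j,r_j)\rightharpoonup(v,r)$ and $d(x_j,Tx_j)\to0$. Then $r\ge0$ and $f(v_j)\to0$, so $v\in Z$. Thus $I-T$ is demiclosed at zero, and $T$ belongs to class (ii).

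In both constructions, one value of $f$ determines the requested value of $T$. A method for $T$ therefore gives a method for $f$, by keeping the $E$-components of its outputs. Step 1 completes the proof. $\square$

## 4. Other Split Problems

Three familiar problems arise from particular choices of $B_1$ and $B_2$. Let $C_1=C$, and let $C_2\subset\mathcal H_2$ be nonempty, closed and convex.

**The split feasibility problem.** Here $\Omega=C_1\cap A^{-1}(C_2)$. Take for $B_i$ the normal cone operator of $C_i$. Its resolvent is $P_{C_i}$ [4].

**The split equilibrium problem.** Let $h_i:C_i\times C_i\to\mathbb R$ vanish on the diagonal and be monotone. Assume that it is upper hemicontinuous in the first variable, and convex and lower semicontinuous in the second. Put
$$EP(h_i)=\{x\in C_i:h_i(x,y)\ge0\ \text{for all }y\in C_i\}$$
and $\Omega=EP(h_1)\cap A^{-1}(EP(h_2))$. By [19], there is a maximal monotone operator $B_i$ with domain in $C_i$ and null point set $EP(h_i)$. Its resolvent $J_\lambda^{B_i}$ maps $x$ to the unique $w\in C_i$ satisfying
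$$\lambda h_i(w,y)+\langle y-w,w-x\rangle\ge0\quad\text{for all }y\in C_i.$$

**The split minimization problem.** Let $f_i:\mathcal H_i\to(-\infty,\infty]$ be proper, convex and lower semicontinuous, with $\operatorname{dom}f_1\subset C$. Here $\Omega=\operatorname{Argmin}f_1\cap A^{-1}(\operatorname{Argmin}f_2)$. Take $B_i=\partial f_i$, whose resolvent is $\operatorname{prox}_{\lambda f_i}$ [4].

**Theorem 4.1.** *In each of these three settings, suppose that $F(T)\cap\Omega\ne\emptyset$. Let $T$ and the parameters satisfy the assumptions of Theorem 3.1, respectively Theorem 3.2. Then (3.2), respectively (3.6), with the indicated resolvents, converges strongly to $P_{F(T)\cap\Omega}u$.*

*Proof.* In each setting, $B_1$ and $B_2$ are maximal monotone, $\operatorname{dom}B_1\subset C$, and $\Omega=B_1^{-1}0\cap A^{-1}(B_2^{-1}0)$. Hence (H) holds. $\square$

## 5. An Example

**Example 5.1.** Let $C=\mathcal H_1=\mathcal H_2=\mathbb R^2$, $A=I$ and $B_1=B_2=0$. Let $U$ be the rotation through $\pi/2$, and define
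$$Tx=\{(2-t)x+2Ux:t\in\Sigma(x)\},\qquad\Sigma(x)=\begin{cases}\{0\},&\|x\|<1,\\ [0,1],&\|x\|=1,\\ [1/2,1],&\|x\|>1.\end{cases}$$
The values are compact and convex, and the graph is closed. Every $z\in Tx$ satisfies $\|z\|^2\le8\|x\|^2$ and $\|x-z\|^2\ge4\|x\|^2$. Hence $F(T)=\{0\}$, and (H) holds with $k=7/4$. Points of the unit circle show that no smaller $k$ is possible.

Given $t\in\Sigma(x)$ and $x'\in\mathbb R^2$, choose $t'=\max\Sigma(x')$ if $\|x'\|\ge\|x\|$, and $t'=\min\Sigma(x')$ otherwise. Then
$$\langle t'x'-tx,x'-x\rangle\ge(t'\|x'\|-t\|x\|)(\|x'\|-\|x\|)\ge0.$$
So $T$ satisfies (D$_2$), and $(k-1)(\mu-1)=3/4$. Theorem 3.1 applies with $\eta=3/4$ and any $\delta\in(0,1)$.

In contrast, (1.2) gives $\|u_n\|^2\ge(1+4\delta^2)\|x_n\|^2$ for every $\delta>0$ and every selection. With $u=0$, $x_1\ne0$ and (C1), it therefore produces $\|x_n\|\to\infty$.

The jump at the unit circle shows that $T$ has no continuous selection. Moreover, take $\|x\|>1$, $x'=(1+\epsilon)x$ with $\epsilon>0$, $t=1$ and $t'=1/2$. The corresponding values satisfy $\langle z'-z,x'-x\rangle\ge\epsilon\|x\|^2/2$, which is not $O(\epsilon^2)$. Hence $I-T$ is not the sum of a Lipschitz mapping and a monotone operator, which is the setting of [2].

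## 6. Concluding Remarks

The restriction $k<1$ in [13] can be replaced by $(k-1)(\mu-1)<2$ for mappings satisfying (D$_\mu$) or (L$_\mu$). In infinite dimensions, no deterministic method based on evaluations covers the boundary of this range, and none can dispense with the endpoint condition for all closed bounded values.

Both algorithms use upper bounds for $k$ and $\mu$, and both retain the demiclosedness assumption. Algorithm (3.6) evaluates $T$ once per iteration. Algorithm (3.2) uses $O(N_n^6\log N_n)$ evaluations and stores $O(N_n^4)$ points in iteration $n$. We do not claim that this cost is optimal.
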